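\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\er}{\mathrm{er}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bz}{\mathbf{z}}

\title{Universal Learning Beyond Measurable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

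\begin{abstract}
Is the learning rate of a concept class determined by its combinatorics? Bousquet, Hanneke, Moran, van Handel and Yehudayoff proved that two kinds of infinite trees decide whether the optimal universal rate is exponential, linear, or arbitrarily slow. Their theorem assumes that the class has a Borel parametrization by an analytic set. The corresponding assumption in PAC theory can be avoided: under Martin's axiom, every VC class of Borel sets is learnable.

We show that universal learning behaves differently. In ZFC, we construct a class of closed sets with no infinite Littlestone tree on which every prediction rule, measurable or not, has an arbitrarily slowly decaying outer probability of error. The trees predict the fastest of the three rates, and the truth is the slowest. A variant of VC dimension at most two has a linear lower bound.

We then determine exactly what is needed to weaken the assumption by one step. The tree characterization holds for all classes with a \emph{coanalytic} parameter set if and only if every $\Sig$ set of reals is Lebesgue measurable. This extension is therefore independent of ZFC. For projective parameter sets, it has the consistency strength of an inaccessible cardinal.
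\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The theory of universal learning of \citet{BHMHY} describes how fast the error of a learner can decay when the data distribution is held fixed. Its most striking prediction is that a class without an infinite Littlestone tree can be learned exponentially fast. The combinatorial half of the proof produces a winning strategy in an infinite game, and is valid for every class. The statistical half runs this strategy on random data, and is carried out under a measurability assumption on the class.

\citet[Appendix C]{BHMHY} show, under the continuum hypothesis, that their proof breaks down without this assumption. This leaves open whether the theorem does. There is reason to hope that it does not. The same example breaks the usual proof that VC classes are PAC learnable, and yet \citet{Pes11} showed that under the continuum hypothesis, or just Martin's axiom, a better choice of rule learns \emph{every} VC class of Borel sets.

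The purpose of this paper is to show that no such repair exists for universal learning, and to find out how far the assumption can be relaxed.

\subsection{The learning problem}

Let $\X$ be a Polish space and let $\cH\subseteq\{0,1\}^\X$ be a class of Borel functions, which we identify with sets. A distribution $P$ on $\X\times\{0,1\}$ is \textbf{realizable} if $\inf_{h\in\cH}\er_P(h)=0$, where $\er_P(h)=P\{(x,y):h(x)\ne y\}$.

A \textbf{rule} is an arbitrary sequence of maps $H_n:(\X\times\{0,1\})^n\times\X\to\{0,1\}$. Its \textbf{risk} is the outer probability of a mistake on a fresh example:
\[
 \risk_n(P):=(P^{n+1})^*\{H_n((x_1,y_1),\ldots,(x_n,y_n),x_{n+1})\ne y_{n+1}\}.
\]
As in \citet{BHMHY}, a \textbf{learning algorithm} is a universally measurable rule. Its risk is the usual learning curve $\E[\er_P(\hat h_n)]$.

A class is \textbf{learnable at rate $R$} if some learning algorithm has $\risk_n(P)\le CR(cn)$ for all realizable $P$ and all $n$, where $C,c>0$ may depend on $P$. It is \textbf{not learnable faster than $R$} if every learning algorithm has $\risk_n(P)\ge CR(cn)$ infinitely often, for some realizable $P$ and some $C,c>0$. If both hold, $R$ is the \textbf{optimal rate}. If the second holds for every $R(n)\to0$, the class \textbf{requires arbitrarily slow rates}.

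An \textbf{infinite Littlestone tree} is an infinite complete binary tree with a point of $\X$ at each node, in which the two edges leaving a node carry the two labels of its point, and every finite path from the root agrees with some $h\in\cH$. An \textbf{infinite VCL tree} is defined in the same way, except that a node of depth $k\ge0$ carries $k+1$ points and has one outgoing edge for each of their labelings.

\begin{defn}
Suppose that $\cH=\{\mathsf h(\theta,\cdot):\theta\in\Theta_0\}$, where $\Theta_0$ is a subset of a Polish space $\Theta$ and $\mathsf h:\Theta\times\X\to\{0,1\}$ is Borel. We call $\cH$ \textbf{measurable} if $\Theta_0$ can be chosen analytic. We call it \textbf{coanalytic} or \textbf{projective} if $\Theta_0$ can be chosen coanalytic or projective.
\end{defn}

Analytic sets are continuous images of Polish spaces, so the first notion agrees with Definition~3.3 of \citet{BHMHY}. The set theory that we use is collected in Appendix~\ref{sec:background}.

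\begin{thm}[{\citealp[Theorem 1.9]{BHMHY}}]\label{thm:source}
Let $\cH$ be measurable with $|\cH|\ge3$. Its optimal rate is $e^{-n}$ if it has no infinite Littlestone tree, and $\frac1n$ if it has such a tree but no infinite VCL tree. Otherwise it requires arbitrarily slow rates.
\end{thm}

\subsection{Main results}

All results below are theorems of ZFC. The first shows that without measurability, Theorem~\ref{thm:source} fails by the widest possible margin, even if the learner is released from all regularity requirements.

\begin{thm}\label{thm:main}
There are classes $\cH_{\rm slow}$ and $\cH_{\rm lin}$ of closed subsets of a Polish space, neither of which has an infinite Littlestone tree, with the following properties.
\begin{itemize}
\item For every rule and every $R(n)\to0$, there is a distribution $P$ realizable for $\cH_{\rm slow}$ such that $\risk_n(P)\ge R(n)$ for infinitely many $n$.
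\item $\cH_{\rm lin}$ has VC dimension at most $2$. For every rule, there is a distribution $P$ realizable for $\cH_{\rm lin}$ such that $\risk_n(P)\ge 2^{-10}/n$ for infinitely many $n$.
\end{itemize}
\end{thm}

In both cases some concept has error exactly zero under $P$. Moreover, every point lies in only countably many concepts. Thus a single positive example reduces the problem to a countable class, which taken by itself is learnable at an exponential rate.

\begin{rem}\label{rem:pestov}
PAC theory admits no such theorem. Assume the continuum hypothesis, and let $\cH$ be any class of Borel sets of VC dimension $d<\infty$. Following \citet{Pes11}, well-order $\cH$ in type at most $\omega_1$ and predict with the first consistent concept. For each realizable $P$, this rule almost surely uses only a fixed countable initial segment of $\cH$. The classical bound for countable classes then gives $\risk_n(P)=O(d\log n/n)$, uniformly in $P$. In particular, no lower bound for a VC class that is provable in ZFC can improve on the second part of Theorem~\ref{thm:main} by more than a factor of order $\log n$.
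\end{rem}

If only learning algorithms are allowed, the characterization fails for much simpler classes. Pairwise disjoint concepts have no Littlestone tree of depth two, and can be learned online with a single mistake.

\begin{thm}\label{thm:disjoint}
There is a class of pairwise disjoint countable closed sets that requires arbitrarily slow rates. There is another whose optimal rate is $\frac1n$.
\end{thm}

These constructions use the axiom of choice. One may therefore hope that Theorem~\ref{thm:source} extends to all reasonably definable classes, and the first case to consider is that of a coanalytic parameter set. Our second main result settles it.

\begin{thm}\label{thm:equiv}
The following are equivalent.
\begin{enumerate}
\item Every $\Sig$ set of reals is Lebesgue measurable.
\item Every Gale--Stewart game in which the adversary plays in Polish spaces, the learner plays in finite sets, and the set of plays won by the adversary is $\Sig$, has a universally measurable winning strategy.
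\item The conclusion of Theorem~\ref{thm:source} holds for every coanalytic class with $|\cH|\ge3$.
\item No coanalytic class of pairwise disjoint sets requires arbitrarily slow rates.
\end{enumerate}
\end{thm}

Thus either the whole characterization extends to coanalytic classes, or it fails completely in Littlestone dimension one.

\begin{cor}\label{cor:indep}
The following hold.
\begin{enumerate}[\rm(a)]
\item There is an explicitly defined coanalytic class, which ZFC proves to have Littlestone dimension one, that requires arbitrarily slow rates if $V=L$ and has optimal rate $e^{-n}$ under $\mathrm{MA}+\neg\mathrm{CH}$.
\item The extension of Theorem~\ref{thm:source} to all projective classes is consistent with ZFC if and only if the existence of an inaccessible cardinal is.
\end{enumerate}
\end{cor}

Let us note two limits on the scope of these results. They concern the characterization of rates by trees, and do not produce a fourth rate. Also, the risk treats the sample and the test point jointly. For a nonmeasurable rule one could instead integrate over the test point first. As Fubini's theorem may fail, the result need not be the probability of a mistake, and we make no claim about it.

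\subsection{Technical overview}

\subsubsection{Lower bounds}

We start from a hard problem on a countable set $D$, whose targets are indexed by $\sigma\in\{0,1\}^\N$. We attach to each example a second coordinate $z$ that nearly determines $\sigma$. This destroys all infinite Littlestone trees, and it remains to make $z$ useless to the learner. Against learning algorithms, it suffices that $\sigma$ be a sufficiently nonmeasurable function of $z$. This gives Theorem~\ref{thm:disjoint}.

An arbitrary rule can simply evaluate that function, so Theorem~\ref{thm:main} needs a different mechanism. We draw $z$ from a Cantor set, and arrange these Cantor sets in a transfinite tree. A point $z$ reveals a chain of candidate targets, but not which one is correct. The tree has two properties. First, each node has children whose measures imitate its own as far as any given finite list of tests can tell (Lemma~\ref{lem:transfer}). Second, every coloring of the tree by countably many colors has a color that is somewhere dense (Lemma~\ref{lem:baire}).

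We color each node by the sample size after which the rule performs well on it. The two properties then yield a single distribution of $z$ under which the rule performs well, at one sample size, for all targets in a fine net of a cylinder. This contradicts the hardness of the original problem.

\subsubsection{Upper bounds}

The measurability proof of \citet{BHMHY} rests on the fact that all game values are countable ordinals. That fact is not available for coanalytic classes. We replace the game value by the rank of a tree of \emph{finite approximations} to a winning strategy of the adversary. The learner can always decrease this rank. It can also be computed inside an inner model generated by the current position, which lets us apply Solovay's theory of random reals.

\subsection{Related work}

\subsubsection{Measurability in learning theory}

The classical pathological class consists of the initial segments of a well-ordering of $[0,1]$ of type $\omega_1$ \citep{DD80,BEHW89}. It has VC dimension one, but defeats uniform convergence and some consistent rules. The work closest to ours is the analysis of this class by \citet[Appendix C]{BHMHY}, who show that its game has a nonmeasurable winning condition and an uncountable value, and the positive result of \citet{Pes11}. Neither gives a lower bound for all learners.

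The measurability framework of \citet{BHMHY} is used in much of the later literature; see, for example, \citet{BHMST23}, \citet{HMZ23} and \citet{THK26}. We do not know of an earlier counterexample to the tree characterization for Borel concepts, or of an extension to coanalytic classes.

\subsubsection{Undecidability}

\citet{BHMSY19} showed that learnability in the problem of estimating the maximum is independent of ZFC. That problem lies outside binary classification. \citet{Car23} constructed classes whose learnability is undecidable because their combinatorial parameters are. In Corollary~\ref{cor:indep} the combinatorial parameters are known, and it is their effect on the rate that is undecidable.

\subsubsection{Methods}

Lemma~\ref{lem:base} is a standard random-target argument, as in \citet{AL98} and \citet{BHMHY}. The first step of Lemma~\ref{lem:transfer} is in the spirit of the perfect set theorems of \citet{Egg54} and \citet{Myc67}. Lemma~\ref{lem:baire} adapts the classical fact, due to \citet{Kur56}, that the tree of well-ordered sets of rationals is not a countable union of antichains, and combines it with the fusion method of \citet{Sac71}. Trees of finite approximations appear in the proof of the Kunen--Martin theorem \citep[Section 31]{Kec95}. Lemma~\ref{lem:pair} uses Sierpi\'nski's argument that well-orderings violate Fubini's theorem.

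\section{Examples of Littlestone dimension one}\label{sec:examples}

Throughout the paper, $Z=\{0,1\}^\N$ carries the product topology, the lexicographic order, and the uniform measure $\lambda$. We write $z|m$ for the first $m$ bits of $z$. For a finite string $u$, we write $[u]$ for the set of its extensions in $Z$, and $u0^\infty$ for the least of them. A nondecreasing sequence in $Z$ converges to its supremum.

\subsection{Two base problems}

All our classes are built from one of two \textbf{base problems}. Each consists of a countable discrete set $D$ and a continuous map $\sigma\mapsto g_\sigma$ from $Z$ to $\{0,1\}^D$.
\begin{itemize}
\item The \emph{slow} problem has $D=\N$ and $g_\sigma(i)=\sigma_i$. For this problem, $R$ denotes an arbitrary rate tending to zero. By enlarging it, we may assume that $R>0$.
\item In the \emph{linear} problem, $D$ is the set of nonempty binary strings, and $g_\sigma(w)=1$ if and only if $w$ is a prefix of $\sigma$. For this problem, $R(n)=2^{-10}/n$.
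\end{itemize}
Given a distribution $p$ on $D$ and a predictor $\phi:(D\times\{0,1\})^n\times D\to\{0,1\}$, let $\ell_\phi(\sigma)$ be the probability that $\phi$ errs when the $n+1$ points are drawn from $p$ and labelled by $g_\sigma$. We need these problems to be hard within every cylinder.

\begin{lem}\label{lem:base}
For either base problem, there are a distribution $p$ and integers $n_1<n_2<\cdots$ with the following property. For every string $u$, all sufficiently large $j$, and every predictor $\phi$ that uses $n_j$ examples,
\[
 \lambda\{\sigma\in[u]:\ell_\phi(\sigma)\ge16R(n_j)\}\ge\tfrac18\lambda([u]).
\]
In particular, the mean of $\ell_\phi$ over $[u]$ is at least $2R(n_j)$.
\end{lem}

\begin{proof}
Draw $\sigma$ uniformly from $[u]$. We will find $q\ge128R(n_j)$ and a function $e\le\ell_\phi$ with $0\le e\le q$ and $\E[e]\ge q/4$. Then $e\ge q/8$ with probability at least $1/8$, as required.

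For the slow problem, choose $n_j$ with $R(n_j)\le2^{-j-7}$. Split $\N$ into consecutive intervals $I_j$ of length $2n_j$, and let $p$ spread mass $q=2^{-j}$ uniformly on $I_j$. Let $e(\sigma)$ be the probability that the test point lies in $I_j$ and is misclassified. At least half of $I_j$ is absent from the sample. If $\min I_j>|u|$, the label of each absent point is a fair bit independent of the training labels. Thus $\E[e]\ge q/4$.

For the linear problem, let $p(w)=4^{-|w|}$ and $n_j=4^j/2$. Let $e(\sigma)$ be the probability that the test point equals $(\sigma|j)0$ and is misclassified. Then $e\le q:=4^{-j-1}=128R(n_j)$. The proper extensions of $\sigma|j$ have total mass $4^{-j}$, so the sample avoids them with probability at least $1/2$. On this event the training labels depend on $\sigma$ only through $\sigma|j$. If $j\ge|u|$, the label of $(\sigma|j)0$ is an independent fair bit, and again $\E[e]\ge q/4$.
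\end{proof}

\subsection{Disjoint concepts}

Two disjoint subsets $A_0,A_1$ of a Polish space $\Omega$ form an \textbf{inseparable pair} if both have outer measure one for some Borel probability measure $\mu$. For any disjoint $A_0,A_1$, define a class $\cH(A_0,A_1)$ on $\Omega^\N\times D$ as follows. It contains the concept
\[
 h_{z,\sigma}(z',i)=\mathbf 1_{z'=z}\,g_\sigma(i)
\]
whenever $z\in\Omega^\N$ and $\sigma\in Z$ satisfy $z_k\in A_{\sigma_k}$ for all $k$. These concepts are countable closed sets. They are pairwise disjoint, because $z$ determines $\sigma$.

\begin{prop}\label{prop:disjoint}
Let $A_0,A_1$ be an inseparable pair. For every learning algorithm, there is a distribution $P$ realizable for $\cH(A_0,A_1)$ such that $\risk_n(P)\ge R(n)$ infinitely often.
\end{prop}

\begin{proof}
For arbitrary $z\in\Omega^\N$ and $\sigma\in Z$, let $P_{z,\sigma}$ be the law of $((z,i),g_\sigma(i))$ with $i\sim p$. Its risk is a countable sum of universally measurable functions of $(z,\sigma)$. Hence the set
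\[
 G=\{(z,\sigma):\risk_{n_j}(P_{z,\sigma})\ge R(n_j)\text{ for infinitely many }j\}
\]
is universally measurable. When $z$ is fixed, the algorithm acts as a sequence of predictors for the base problem. By Lemma~\ref{lem:base} with $u$ empty and Fatou's lemma, $\lambda\{\sigma:(z,\sigma)\in G\}\ge1/8$ for every $z$. Fubini's theorem now gives $\sigma\in Z$ and a compact $K\subseteq\Omega^\N$ with $\mu^\N(K)>0$ and $K\times\{\sigma\}\subseteq G$.

Choose $z_k\in A_{\sigma_k}$ successively, so that the section of $K$ at $(z_1,\ldots,z_k)$ has positive measure. This is possible because the values of $z_k$ with this property form a Borel set of positive measure, which must meet $A_{\sigma_k}$. As $K$ is closed, $z\in K$. Thus $(z,\sigma)\in G$, while $h_{z,\sigma}$ belongs to the class and has error zero under $P_{z,\sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
A Bernstein subset of $[0,1]$ and its complement form an inseparable pair. Proposition~\ref{prop:disjoint} gives both lower bounds. For the linear base problem, $\cH(A_0,A_1)$ is contained in the class of all $h_{z,\sigma}$ with $(z,\sigma)\in\Omega^\N\times Z$. The latter class is measurable and has VC dimension one, so it is learnable at rate $\frac1n$ by Theorem~\ref{thm:source}.
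\end{proof}

\section{No infinite tree, yet arbitrarily slow}\label{sec:main}

The classes of the previous section are easy for a nonmeasurable rule, which waits for a positive example and outputs the only concept containing it. In this section we prove Theorem~\ref{thm:main}, which applies to all rules. We fix one of the two base problems.

\subsection{Uniform Cantor sets}

\begin{defn}
A nonempty closed set $C\subseteq Z$ is \textbf{uniform} if there is an infinite set $F(C)\subseteq\N$ of \textbf{free coordinates} such that the following holds for all $z\in C$ and $k\in\N$. Among the points of $C$ that begin with $z|(k-1)$, the $k$th bit takes both values if $k\in F(C)$, and only one value otherwise.
\end{defn}

Reading off the free coordinates is a homeomorphism from $C$ to $Z$. We denote its inverse by $e_C$, and the image of $\lambda$ under $e_C$ by $\mu_C$. If $B$ and $C$ are uniform, then so is $e_C(B)$. Its free coordinates are the $k$th elements of $F(C)$ for $k\in F(B)$.

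If $C'\subseteq C$ are uniform, then $F(C')\subseteq F(C)$. We write $C'\subseteq_m C$ if, in addition, the first $m$ free coordinates of $C$ are free in $C'$. This relation is transitive. By compactness, the intersection of a decreasing sequence of uniform sets $C_k$ is uniform with free coordinates $\bigcap_kF(C_k)$, provided that the latter set is infinite.

\subsection{Disjoint sets that imitate the uniform measure}

Let $m\ge1$, let $F\subseteq\N$ be infinite and of density zero, and let $a=(a_w)_{w\in\{0,1\}^m}$ be a family of points of $Z$. Define
\[
 B(m,F,a)=\{z\in Z: z_k=(a_{z|m})_k\text{ for all }k>m\text{ with }k\notin F\}.
\]
This set is uniform, with free coordinates $\{1,\ldots,m\}\cup F$. It should be viewed as a sample of $2^m$ points, each of which has been thickened to a very thin Cantor set. We first select a rich disjoint family of such sets.

\begin{lem}\label{lem:family}
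There is a family $\cB$ of pairwise disjoint sets of the above form, and a label $\sigma(B)\in Z$ for each $B\in\cB$, with the following property. For all $m$ and $F$ as above, every Borel set $Q\subseteq Z^{\{0,1\}^m}$ of positive measure, and every $\sigma\in Z$, there is $a\in Q$ such that $B(m,F,a)$ belongs to $\cB$ and has label $\sigma$.
\end{lem}

\begin{proof}
Call two points of $Z$ equivalent if they differ on a set of density zero. This is a Borel equivalence relation, and its classes are null by the law of large numbers. A Borel set of positive measure thus meets uncountably many classes, and hence continuum many by Theorem~\ref{thm:silver}. Note that $B(m,F,a)$ is covered by the classes of the finitely many points $a_w$.

There are continuum many quadruples $(m,F,Q,\sigma)$. Well-order them so that each has fewer than continuum many predecessors. When we reach $(m,F,Q,\sigma)$, fewer than continuum many classes have been used. Choose the points $a_w$ one at a time from unused classes, keeping the section of $Q$ of positive measure, and choosing the last point so that $a\in Q$. By Fubini's theorem the admissible choices always form a Borel set of positive measure, so this can be done. The set $B(m,F,a)$ is disjoint from all earlier ones. We add it to $\cB$ with label $\sigma$.
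\end{proof}

The next lemma is the heart of the construction. It says that passing to a suitable member of $\cB$ barely increases the outer measure of finitely many given sets, and that this remains true after any further shrinking that keeps the first few free coordinates.

\begin{lem}\label{lem:transfer}
Let $C$ be uniform, let $\cE$ be a finite family of arbitrary subsets of $Z^d$, and let $\varepsilon>0$, $m_0\in\N$ and $\sigma\in Z$. There are $m\ge m_0$ and $B\in\cB$ with label $\sigma$ such that $e_C(B)\subseteq_m C$, and every uniform $C'\subseteq_m e_C(B)$ satisfies
\[
 (\mu_{C'}^d)^*(E)\le(\mu_C^d)^*(E)+\varepsilon\qquad\text{for all }E\in\cE.
\]
\end{lem}

\begin{proof}
We pull all sets and measures back by $e_C$. It then suffices to find $B=B(m,F,a)\in\cB$, with $m\ge m_0$ and label $\sigma$, such that
\[
 (\nu^d)^*(E)\le(\lambda^d)^*(E)+\varepsilon\qquad\text{for all }E\in\cE,
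\]
whenever $\nu$ is a probability measure on $B$ under which the first $m$ bits are uniform. Put $\delta=\varepsilon/3$. For each $E\in\cE$, choose a compact set $K_E$ disjoint from $E$ with $\lambda^d(K_E)\ge1-(\lambda^d)^*(E)-\delta$.

\emph{Choice of $F$.} For a compact $K\subseteq Z^d$, let $K^{(k)}$ be the compact set of tuples that stay in $K$ under all $2^d$ ways of resetting the $k$th bits of their entries. If $U$ is clopen and $k$ is large, resetting these bits does not affect membership in $U$, so that $\lambda^d(K\setminus K^{(k)})\le2^{d+1}\lambda^d(K\triangle U)$. As $K$ can be approximated in measure by clopen sets, $\lambda^d(K\setminus K^{(k)})\to0$.

We can therefore choose $k_1<k_2<\cdots$ with $k_l\ge2^l$ such that, when these operations are applied to $K_E$ in succession, the $l$th one removes measure at most $2^{-l}\delta$ for every $E\in\cE$. Let $F=\{k_1,k_2,\ldots\}$, and let $K_E^\circ$ be the intersection of the resulting sets. Then $\lambda^d(K_E^\circ)\ge\lambda^d(K_E)-\delta$. A tuple in $K_E^\circ$ stays in $K_E$ if we change finitely many bits with coordinates in $F$. Since $K_E$ is closed, it stays in $K_E$ under \emph{any} change of such bits.

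\emph{Choice of $a$.} Draw the points $a_w$ independently from $\lambda$, and let $b_w$ be $a_w$ with its first $m$ bits replaced by $w$. The points $b_w$ are independent, and $b_w$ is uniform on $[w]$. Define
\[
 V_E(a)=2^{-md}\sum_{w_1,\ldots,w_d\in\{0,1\}^m}\mathbf 1_{(b_{w_1},\ldots,b_{w_d})\in K_E^\circ}.
\]
At most a fraction $d^22^{-m}$ of the index tuples have a repeated entry, so $\E[V_E]\ge\lambda^d(K_E^\circ)-d^22^{-m}$. Two summands are independent unless their index tuples share an entry, so $\mathrm{Var}(V_E)\le d^22^{-m}$. By Chebyshev's inequality, for large $m\ge m_0$ the Borel set
\[
 Q=\{a:V_E(a)\ge\lambda^d(K_E^\circ)-\delta\text{ for all }E\in\cE\}
\]
has positive measure. Lemma~\ref{lem:family} gives $a\in Q$ such that $B=B(m,F,a)$ belongs to $\cB$ and has label $\sigma$.

A point of $B$ that begins with $w$ differs from $b_w$ only on $F$. For every $\nu$ as above, it follows that
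\[
 \nu^d(K_E)\ge V_E(a)\ge1-(\lambda^d)^*(E)-3\delta.
\]
As $K_E$ is disjoint from $E$, the proof is complete.
\end{proof}

\subsection{The concept class}

We now iterate the family $\cB$ transfinitely, allowing the labels only to increase.

\begin{defn}
A \textbf{node} is a sequence $t=(C_\alpha,\sigma_\alpha)_{\alpha\le\gamma}$, where $\gamma$ is a countable ordinal, each $C_\alpha$ is uniform, each $\sigma_\alpha\in Z$, and the following hold.
\begin{itemize}
\item $C_0=Z$ and $\sigma_0=0^\infty$.
\item For $\alpha<\gamma$, there is $B\in\cB$ with $C_{\alpha+1}=e_{C_\alpha}(B)$ and $\sigma_{\alpha+1}=\sigma(B)\ge\sigma_\alpha$.
\item For limit $\alpha\le\gamma$, we have $C_\alpha=\bigcap_{\beta<\alpha}C_\beta$ and $\sigma_\alpha=\sup_{\beta<\alpha}\sigma_\beta$.
\end{itemize}
We denote the last entry of $t$ by $(C_t,\sigma_t)$ and put $\mu_t=\mu_{C_t}$. We write $s\succeq t$ if the sequence $s$ extends $t$, and call $s$ a \textbf{child} of $t$ if it does so by one entry.
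\end{defn}

Our class $\cH$ has domain $Z\times D$ and one concept for each node:
\[
 h_t(z,i)=\mathbf 1_{z\in C_t}\,g_{\sigma_t}(i).
\]
Each concept is a closed set. The two base problems give the classes $\cH_{\rm slow}$ and $\cH_{\rm lin}$. Note that neither $p$ nor $R$ enters their definition.

\begin{lem}\label{lem:notree}
Every point lies in only countably many concepts of $\cH$, and $\cH$ has no infinite Littlestone tree. The class $\cH_{\rm lin}$ has VC dimension at most $2$.
\end{lem}

\begin{proof}
Two incomparable nodes first differ at a successor stage, where they use different members of $\cB$. Their sets are therefore disjoint. Thus for each $z$, the nodes $t$ with $z\in C_t$ form a chain $T_z$, which is well-ordered by length. The sets $F(C_t)\subseteq\N$ decrease strictly along this chain, so $T_z$ is countable.

Suppose $\cH$ has an infinite Littlestone tree, with root $(z,i)$. Consider an infinite branch that starts with the label $1$. For each $k$, choose $t_k\in T_z$ such that $h_{t_k}$ agrees with the first $k$ edges of the branch. As $T_z$ is well-ordered, we may pass to a subsequence along which $t_k$ is nondecreasing. Then the sets $C_{t_k}$ decrease and $\sigma_{t_k}$ converges to its supremum, so $h_{t_k}$ converges pointwise. The limit agrees with the whole branch, and depends only on the initial segment of $T_z$ generated by the subsequence. A countable well-ordered set has countably many initial segments. But there are uncountably many such branches, and no function agrees with two of them. This is a contradiction.

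Finally, suppose $\cH_{\rm lin}$ shatters $(z_1,w_1),(z_2,w_2),(z_3,w_3)$, where $w_3$ is a longest of the three strings. The labeling $(1,1,1)$ shows that $w_1$ and $w_2$ are prefixes of $w_3$. The labelings $(0,1,1)$ and $(1,0,1)$ then give two sets $C_t$ that contain $z_3$, neither of which contains the other. This is impossible, as $T_{z_3}$ is a chain.
\end{proof}

\subsection{A category argument}

In universal learning, the sample size after which a rule performs well may depend on the distribution. To overcome this, we need many comparable nodes for which this sample size is the same.

A \textbf{window} is a triple $(t,m,u)$ consisting of a node, a positive integer, and a finite string with $\sigma_t\le u0^\infty$. Its \textbf{members} are the nodes $s$ such that
\[
 s\succeq t,\qquad C_s\subseteq_m C_t,\qquad\sigma_s\in[u].
\]
A window $(t',m',u')$ \textbf{refines} $(t,m,u)$ if $t'\succeq t$, $C_{t'}\subseteq_m C_t$, $m'\ge m$, and $u'$ extends $u$. Refinement is transitive.

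\begin{lem}\label{lem:baire}
For every coloring of the nodes by positive integers, there are a color $k$ and a window all of whose refinements have a member of color $k$.
\end{lem}

\begin{proof}
Suppose not. We construct successively finer windows $(t_k,m_k,u_k)$. Let $t_0$ be the node with the single entry $(Z,0^\infty)$, let $m_0=1$, and let $u_0$ be empty.

Let $(t,m,u)$ be the window of index $k-1$. Lemma~\ref{lem:transfer} with $\cE=\varnothing$ gives a child $t'$ of $t$ with $C_{t'}\subseteq_m C_t$ and $\sigma_{t'}=u0^\infty$. Then $(t',m+1,u0)$ is a window that refines $(t,m,u)$. By assumption, it has a further refinement with no member of color $k$. We take this to be $(t_k,m_k,u_k)$.

The first $m_k$ free coordinates of $C_{t_k}$ stay free at all later steps, and $m_k\to\infty$. Hence $C=\bigcap_kC_{t_k}$ is uniform, and $C\subseteq_{m_k}C_{t_k}$ for all $k$. The strings $u_k$ grow to a point $\sigma\in Z$. Since $u_{k-1}0^\infty\le\sigma_{t_k}\le u_k0^\infty$, we have $\sup_k\sigma_{t_k}=\sigma$. The union of the strictly increasing sequences $t_k$, followed by the entry $(C,\sigma)$, is therefore a node. It is a member of every window $(t_k,m_k,u_k)$, so it cannot have any color.
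\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Lemma~\ref{lem:notree}, only the lower bounds remain. Let $p$ and $(n_j)$ be as in Lemma~\ref{lem:base}. For a node $s$, let $P_s$ be the law of $((z,i),g_{\sigma_s}(i))$, where $z\sim\mu_s$ and $i\sim p$ are independent. The concept $h_s$ has error zero under $P_s$.

Fix a rule, and suppose for contradiction that every node $s$ has an integer $\kappa(s)\ge1$ such that
\begin{equation}\label{eq:color}
 \risk_n(P_s)<R(n)\qquad\text{for all }n\ge\kappa(s).
\end{equation}
Lemma~\ref{lem:baire}, applied to the coloring $\kappa$, gives a color $k$ and a window $(t,m,u)$. Choose $n=n_j\ge k$ so large that Lemma~\ref{lem:base} applies to $u$. Put $d=n+1$ and $\varepsilon=R(n)/3$.

\emph{Reduction to finitely many sets.} Choose a finite $J\subseteq D^d$ with $p^d(J)\ge1-\varepsilon$. By continuity, there is $M\ge|u|$ such that the values of $g_\sigma$ on the points occurring in $J$ depend only on $\sigma|M$. Let $v_1<\cdots<v_L$ be the strings of length $M$ that extend $u$. For $l\le L$ and $\bi\in J$, let $E_{l,\bi}$ be the set of $\bz\in Z^d$ for which the rule errs when the points are $(z_1,i_1),\ldots,(z_d,i_d)$ and the labels are $g_\sigma(i_1),\ldots,g_\sigma(i_d)$ with $\sigma\in[v_l]$. Define
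\[
 r_l(\mu)=\sum_{\bi\in J}p^d(\bi)\,(\mu^d)^*(E_{l,\bi}).
\]
Outer measure is additive over a countable measurable partition. Partitioning according to $\bi$ gives
\begin{equation}\label{eq:upper}
 r_l(\mu_s)\le\risk_n(P_s)\qquad\text{whenever }\sigma_s\in[v_l].
\end{equation}

For fixed $\bz$, the rule is a predictor for the base problem. Lemma~\ref{lem:base} therefore yields
\[
 \frac1L\sum_{l=1}^L\sum_{\bi\in J}p^d(\bi)\,\mathbf 1_{\bz\in E_{l,\bi}}\ge2R(n)-\varepsilon
 \qquad\text{for every }\bz\in Z^d.
\]
Replace each $E_{l,\bi}$ by a measurable hull and integrate. We find that
\begin{equation}\label{eq:lower}
 \frac1L\sum_{l=1}^Lr_l(\mu)\ge2R(n)-\varepsilon\qquad\text{for every probability measure }\mu\text{ on }Z.
\end{equation}

\emph{A chain of one color.} Starting from $s_0=t$, we construct nodes $s_0\preceq s_1\preceq\cdots\preceq s_L$ such that for $1\le l\le L$,
\[
 \kappa(s_l)=k,\qquad\sigma_{s_l}\in[v_l],\qquad C_{s_l}\subseteq_m C_t,
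\]
and
\begin{equation}\label{eq:step}
 r_{l'}(\mu_{s_l})\le r_{l'}(\mu_{s_{l-1}})+\varepsilon/L\qquad\text{for all }l'\le L.
\end{equation}
Given $s_{l-1}$, apply Lemma~\ref{lem:transfer} to $C_{s_{l-1}}$, with the family of all sets $E_{l',\bi}$, tolerance $\varepsilon/L$, $m_0=m$, and label $\sigma_{s_{l-1}}$. This gives an integer $m'\ge m$ and a child $t'$ of $s_{l-1}$. We have $\sigma_{t'}=\sigma_{s_{l-1}}\le v_l0^\infty$: for $l=1$ because $v_10^\infty=u0^\infty$, and for $l>1$ because $v_{l-1}<v_l$. Thus $(t',m',v_l)$ is a window, and it refines $(t,m,u)$. Let $s_l$ be a member of it of color $k$. Since $C_{s_l}\subseteq_{m'}C_{t'}$, Lemma~\ref{lem:transfer} gives \eqref{eq:step}. The other requirements hold by construction.

Combining \eqref{eq:color}, \eqref{eq:upper} and \eqref{eq:step}, we obtain for every $l\le L$
\[
 r_l(\mu_{s_L})\le r_l(\mu_{s_l})+\varepsilon<R(n)+\varepsilon<2R(n)-\varepsilon.
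\]
This contradicts \eqref{eq:lower} for $\mu=\mu_{s_L}$. Hence some node $s$ has $\risk_n(P_s)\ge R(n)$ infinitely often.
\end{proof}

\section{Coanalytic classes}\label{sec:coanalytic}

We turn to Theorem~\ref{thm:equiv}. We first construct measurable strategies when all $\Sig$ sets are measurable. We then show that otherwise the examples of Section~\ref{sec:examples} can be made coanalytic.

\subsection{Measurable strategies}

In round $k$ of a \textbf{Gale--Stewart game}, the adversary plays $x_k\in\X_k$ and the learner answers $y_k\in\Y_k$. The learner wins if the infinite play lies in a given set $\mathsf W$. A finite position is \textbf{active} if it has a continuation outside $\mathsf W$, and it is required that every play in $\mathsf W$ pass through an inactive position.

\begin{prop}\label{prop:strategy}
Assume that every $\Sig$ set of reals is Lebesgue measurable. If each $\X_k$ is Polish, each $\Y_k$ is finite, and $\mathsf W^c$ is $\Sig$, then one of the players has a universally measurable winning strategy.
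\end{prop}

\begin{proof}
A strategy of the adversary can be written as a function of the learner's earlier answers, and is then trivially measurable. We may thus assume that the adversary has no winning strategy.

Identify each $\X_k$ with a Borel subset of $Z$. We allow all of $Z$ as moves, and declare positions that contain an illegal move inactive. For each string of answers $\mathbf y=(y_1,\ldots,y_k)$, the set of $(x_1,\ldots,x_k)\in Z^k$ that form an active position with $\mathbf y$ is $\Sig$. By Theorem~\ref{thm:shoenfield}, it is the projection of a tree $T_{\mathbf y}$ on $\{0,1\}^k\times\omega_1$, and the whole family $(T_{\mathbf y})$ lies in $L[a]$ for some real $a$.

\emph{The rank.} Let $\mathbf v=(x_1,y_1,\ldots,x_k,y_k)$ be a position. An \textbf{approximation of order $n$} at $\mathbf v$ assigns to each string $w=(w_1,\ldots,w_j)$ of further answers, with $0\le j<n$, two strings
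\[
 \xi_w\in\{0,1\}^{n-j},\qquad f_w\in\omega_1^{\,n-j}.
\]
We require that the $(k+j)$-tuple
\[
 (x_1,\ldots,x_k,\ \xi_\varnothing,\xi_{w_1},\ldots,\xi_{w_1\ldots w_{j-1}}),
\]
with each entry cut to $n-j$ bits, form together with $f_w$ an element of $T_{\mathbf yw}$. In words, $\xi_w$ is the beginning of the adversary's move after the answers $w$, and $f_w$ is the beginning of a witness that the position before this move is active.

Deleting the last entry of every string lowers the order by one. The approximations at $\mathbf v$ thus form a tree $U_{\mathbf v}$, rooted at the empty approximation of order zero. Give an element of this tree rank $\infty$ if it lies on an infinite branch. Otherwise its rank is the least ordinal exceeding the ranks of its children. Let $\rho(\mathbf v)$ be the rank of the root.

An infinite branch of $U_\varnothing$ specifies a move after every string of answers, together with witnesses that all resulting positions are active. This would be a winning strategy for the adversary. Hence $\rho(\varnothing)<\infty$.

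\emph{The rank can be decreased.} We claim that if $\mathbf v$ is active and $\rho(\mathbf v)<\infty$, then
\begin{equation}\label{eq:decrease}
 \min_{y\in\Y_{k+1}}\rho(\mathbf v,x,y)<\rho(\mathbf v)\qquad\text{for every }x\in Z.
\end{equation}
Fix a witness $f\in\omega_1^\N$ that $\mathbf v$ is active. Suppose that for each $y$ we are given an approximation $(\xi^y,f^y)$ of order $n$ at $(\mathbf v,x,y)$. Then
\[
 \xi_\varnothing=x|(n+1),\qquad f_\varnothing=f|(n+1),\qquad\xi_{yw}=\xi^y_w,\qquad f_{yw}=f^y_w
\]
defines an approximation of order $n+1$ at $\mathbf v$. Replacing each given approximation by one of its children replaces the combined approximation by one of its children. By induction on the ordinal $\alpha$, if all given approximations have rank at least $\alpha$, so does the combined one. For $n=0$, this produces a child of the root of $U_{\mathbf v}$ whose rank is at least $\min_y\rho(\mathbf v,x,y)$. This proves \eqref{eq:decrease}.

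Let the learner always answer with the first $y$ that minimizes $\rho(\mathbf v,x,y)$. The rank decreases for as long as the position is active. An inactive position is therefore reached after finitely many rounds, and the strategy is winning.

\emph{Measurability.} Fix the answers $y_1,\ldots,y_{k-1}$ and a value $y$. Let $S\subseteq Z^k$ be the set of moves $(x_1,\ldots,x_k)$ for which the strategy answers $y$ in round $k$. Let $\mu$ be a Borel probability measure on $Z^k$, and choose a Borel map $\pi:Z\to Z^k$ that carries $\lambda$ to $\mu$. Enlarge $a$ so that it also codes $\pi$ and the sizes of the sets $\Y_j$.

For $\zeta\in Z$, the model $L[a][\zeta]$ contains $\pi(\zeta)$ and the trees $T_{\mathbf y}$. Approximations are finite objects, so the model computes the relevant trees $U_{\mathbf v}$ correctly. Well-foundedness and ranks of trees are absolute for transitive models of ZFC. Consequently
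\[
 \pi^{-1}(S)=\{\zeta:L[a][\zeta]\models\varphi(\zeta)\}
\]
for a formula $\varphi$ with parameters in $L[a]$. By Theorem~\ref{thm:solovay}, this set is $\lambda$-measurable.

By Lusin's theorem, $\pi^{-1}(S)$ and its complement can each be exhausted, up to a null set, by countably many compact sets on which $\pi$ is continuous. Their images give $\sigma$-compact subsets of $S$ and of $S^c$ of total $\mu$-measure one. Thus $S$ is $\mu$-measurable.
\end{proof}

\subsection{A definable inseparable pair}

Let $A\subseteq\mathbb R$ be nonmeasurable. Restrict it to a bounded interval on which it is still nonmeasurable, and let $\mu$ be normalized Lebesgue measure on the difference between a measurable hull and a measurable kernel. Then
\begin{equation}\label{eq:thick}
 \mu^*(A)=1,\qquad\mu_*(A)=0.
\end{equation}
So $A$ and its complement form an inseparable pair. The complement of a $\Sig$ set need not be $\Sig$, however, and we need one more step.

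\begin{lem}\label{lem:pair}
If some $\Sig$ set of reals is not Lebesgue measurable, then there is an inseparable pair of $\Sig$ subsets of $\mathbb R^2$.
\end{lem}

\begin{proof}
Take a $\Sig$ set $A$ and a measure $\mu$ that satisfy \eqref{eq:thick}. Write $A$ as the projection of a coanalytic set $B\subseteq\mathbb R\times\N^\N$, and let $\psi$ be a rank for $B$ as in Theorem~\ref{thm:rank}. For $x\in A$, put $\tau(x)=\min_w\psi(x,w)<\omega_1$. Define the disjoint sets
\[
 A_1=\{(x,x')\in A^2:\tau(x)<\tau(x')\},\qquad A_0=\{(x,x')\in A^2:\tau(x)>\tau(x')\}.
\]
A pair lies in $A_1$ if and only if $x'\in A$ and there is $w$ such that $\psi(x,w)<\psi(x',w')$ for all $w'$. Coanalytic sets are closed under universal quantification, so $A_1$ is $\Sig$.

For countable $\alpha$, the set $\{x\in A:\tau(x)\le\alpha\}$ is an analytic subset of $A$, and hence is $\mu$-null. Let $G\supseteq A_1$ be Borel. For each $x\in A$, the section $G_x$ contains all of $A$ except for a null set, so $\mu(G_x)=1$. The Borel set $\{x:\mu(G_x)=1\}$ thus contains $A$, and has measure one. Hence $\mu^2(G)=1$, and $A_1$ has outer measure one. The same arguments apply to $A_0$.
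\end{proof}

\subsection{Summary}

It remains to assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The implication $1\Rightarrow2$ is Proposition~\ref{prop:strategy}.

$2\Rightarrow3$. In the proof of Theorem~\ref{thm:source} by \citet{BHMHY}, the parametrization of $\cH$ is used only in their Corollary~3.5 and Lemma~5.2. These provide universally measurable winning strategies in two games. In both games the adversary plays finitely many points of $\X$ in each round, and the learner labels them. The adversary wins if, for every $k$, some $\theta\in\Theta_0$ has $\mathsf h(\theta,\cdot)$ consistent with the first $k$ rounds. If $\Theta_0$ is coanalytic, this condition is a countable intersection of $\Sig$ sets, and so is $\Sig$. Statement~2 supplies the strategies, and the rest of their proof applies unchanged.

$3\Rightarrow4$. A class of pairwise disjoint sets has no infinite Littlestone tree, so it is learnable at an exponential rate. For classes with fewer than three concepts this is immediate.

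$4\Rightarrow1$. If statement~1 fails, take $A_0,A_1$ from Lemma~\ref{lem:pair}, and write $A_b$ as the projection of a coanalytic set $B_b$. The class $\cH(A_0,A_1)$ is parametrized by the coanalytic set
\[
 \Theta_0=\{(z,\sigma,w):(z_k,w_k)\in B_{\sigma_k}\text{ for all }k\}.
\]
For the slow base problem, it requires arbitrarily slow rates by Proposition~\ref{prop:disjoint}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
We use the facts listed in Theorem~\ref{thm:models}.

(a) Let $A_1$ be the set of pairs of constructible points of $[0,1]$ with $x<_Lx'$, and let $A_0$ be its mirror image. Both sets are $\Sig$. Hence $\cH(A_0,A_1)$, for the slow base problem, is an infinite coanalytic class of pairwise disjoint sets. If $V=L$, every vertical section of $A_1$ and every horizontal section of $A_0$ is cocountable. The pair is then inseparable, and Proposition~\ref{prop:disjoint} applies. Under $\mathrm{MA}+\neg\mathrm{CH}$, statement~1 of Theorem~\ref{thm:equiv} holds, and the optimal rate is $e^{-n}$.

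(b) If some projective set $A$ is nonmeasurable, then by \eqref{eq:thick} and Proposition~\ref{prop:disjoint}, the projective class $\cH(A,A^c)$ violates the conclusion of Theorem~\ref{thm:source}. The extension therefore implies that all projective sets are measurable, and so that there is an inaccessible cardinal in $L$.

Conversely, work in the L\'evy collapse of an inaccessible cardinal, and consider either of the two games for a projective class. Give inactive positions value zero. Give a position value at most $\alpha$ if every move has an answer that leads to a value less than $\alpha$. From a position with no value, the adversary can stay among such positions forever. Thus if the adversary has no winning strategy, the initial position has a value, and the learner wins by always giving the first answer that lowers it. This strategy is definable from a real parameter, and so are the preimages of its level sets under Borel maps. These preimages are Lebesgue measurable. As at the end of the proof of Proposition~\ref{prop:strategy}, the strategy is universally measurable. We conclude as in the implication $2\Rightarrow3$ above.
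\end{proof}

\appendix
\section{Mathematical background}\label{sec:background}

This appendix states the set-theoretic results used above. General references are \citet{Kec95} and \citet[Chapters 25 and 26]{Jec03}.

A subset of a Polish space is \textbf{analytic} if it is a projection of a Borel set, and \textbf{coanalytic} if its complement is analytic. A $\Sig$ set is a projection of a coanalytic set. The $\Sig$ sets are closed under countable unions and intersections, and under images and preimages by Borel maps. The \textbf{projective} sets are obtained from Borel sets by finitely many projections and complements. Analytic and coanalytic sets are universally measurable.

\begin{thm}[\citealp{Sil80}]\label{thm:silver}
A Borel equivalence relation on a Borel subset of a Polish space has either countably many or continuum many classes.
\end{thm}

\begin{thm}[{\citealp[Section 34]{Kec95}}]\label{thm:rank}
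Let $B$ be a coanalytic subset of a Polish space $\Omega$. There is $\psi:\Omega\to\omega_1\cup\{\omega_1\}$ such that $B=\{\psi<\omega_1\}$, the set $\{\psi\le\alpha\}$ is Borel for every $\alpha<\omega_1$, and the relation $\psi(x)<\psi(x')$ is coanalytic.
\end{thm}

For a real $a$, the smallest inner model containing $a$ is denoted $L[a]$. The projection of a tree $T$ on $\{0,1\}^k\times\omega_1$ is the set of $x\in Z^k$ for which some $f\in\omega_1^\N$ satisfies $(x|n,f|n)\in T$ for all $n$.

\begin{thm}[Shoenfield; see {\citealp[Chapter 25]{Jec03}}]\label{thm:shoenfield}
For every sequence of $\Sig$ sets $A_j\subseteq Z^{k_j}$, there are a real $a$ and a sequence $(T_j)\in L[a]$ of trees on $\{0,1\}^{k_j}\times\omega_1$ such that $A_j$ is the projection of $T_j$.
\end{thm}

A point of $Z$ is \textbf{random} over $L[a]$ if it avoids every null Borel set coded in $L[a]$.

\begin{thm}[Solovay; see {\citealp[Chapter 26]{Jec03}}]\label{thm:solovay}
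Every $\Sig$ set of reals is Lebesgue measurable if and only if, for every real $a$, almost every point of $Z$ is random over $L[a]$. Moreover, for every formula $\varphi$ with parameters in $L[a]$, there is a Borel set that agrees with $\{\zeta:L[a][\zeta]\models\varphi(\zeta)\}$ on all points random over $L[a]$.
\end{thm}

\begin{thm}\label{thm:models}
The following hold.
\begin{enumerate}[\rm(a)]
\item The canonical well-ordering $<_L$ of the constructible reals is a $\Sig$ relation with countable proper initial segments (G\"odel; see \citealp[Chapter 25]{Jec03}).
\item $\mathrm{MA}+\neg\mathrm{CH}$ implies that every $\Sig$ set is Lebesgue measurable \citep{MS70}. Both this hypothesis and $V=L$ are consistent relative to ZFC.
\item The L\'evy collapse of an inaccessible cardinal to $\omega_1$ is a model of ZFC in which every set of reals definable from ordinals and a real is Lebesgue measurable \citep{Sol70}.
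\item If every projective set of reals is Lebesgue measurable, then $\omega_1$ is inaccessible in $L$ \citep{She84}.
\end{enumerate}
\end{thm}

\end{document}
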